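\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace,tikz,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\continuous}{\textsc{Continuous}\xspace}
\newcommand{\smax}{s_{\mathit{max}}}
\newcommand{\minE}{\mathbf{minE}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal speeds of a mapped task graph:\\
universality and closed forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph has been mapped onto processors, and we look for the
continuous speeds that meet a deadline with minimum energy, power being
the cube of speed. Aupy, Benoit, Dufoss\'e and Robert solved this problem
in closed form for trees, and for series-parallel graphs with unbounded
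speeds. They left open the case of series-parallel graphs with a maximum
speed. We show that this case has no formula by radicals, and that it is
in fact universal. Let the maximum speed be~$1$. For any algebraic numbers
$\theta_1,\dots,\theta_k\in(0,1]$ and $E>0$, there is a series-parallel
instance with rational data in which the $\theta_j$ are optimal speeds and
$E$ is the minimum energy. The same holds for general graphs on three
processors. It also holds, for all positive algebraic speeds, for general
graphs with no bound on speed or on the number of processors. In contrast,
radicals always suffice on two processors. Finally, we determine which
series-parallel graphs keep a solution by radicals under a maximum speed:
they are those that avoid one pattern of six tasks.
\end{abstract}

\section{Introduction}

A processor running at speed $s$ is commonly modeled as drawing power
$s^3$, so slowing tasks down saves energy. Once a task graph has been
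mapped and a deadline has been set, the speeds are the only decision left.
Aupy, Benoit, Dufoss\'e and Robert~\cite{ABDR} studied this problem under
several speed models. In their \continuous model, a task may run at any
speed up to a bound $\smax$.

The problem is then convex, and it can be solved numerically. A formula is
nevertheless valuable, because it is exact and cheap enough to evaluate at
run time~\cite{SFMT}. Formulas with nested cube roots are given
in~\cite{ABDR} for trees, and for series-parallel graphs (SPGs) when
$\smax=+\infty$. Finding one for SPGs with a finite $\smax$ is stated
there as an open problem. That paper also remarks that optimal speeds can
be very complicated expressions.

In this paper, we determine exactly which numbers occur as optimal speeds
and as minimum energies. With rational data, these numbers are positive
and algebraic, and the speeds are at most $\smax$. We prove that there is
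no other restriction, in each of the following settings:
\begin{description}
\item[Series-parallel graphs.] The bound $\smax$ is finite, the graph is
an SPG, and the number of processors is arbitrary.
\item[Three processors.] The bound $\smax$ is finite, and the graph is any
directed acyclic graph (DAG) mapped onto three processors.
\item[Unbounded speeds.] We have $\smax=+\infty$, and both the DAG and the
number of processors are arbitrary.
\end{description}

More precisely, the energy and any finite list of speeds can be prescribed
simultaneously (Theorems~\ref{th.capped} and~\ref{th.dag}). In the first
two settings, one speed of algebraic degree $m$ needs only $O(m)$ tasks,
provided that $\smax$ may be chosen (Theorem~\ref{th.size}). An exact
method for SPGs must therefore be able to express every real root of every
integer polynomial. Radicals are not enough, even together with roots of
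polynomials of any fixed degree.

We then locate the boundary of closed forms. On two processors, cube roots
suffice for every DAG (Theorem~\ref{th.two}), so three processors is the
exact threshold. Among SPGs with a finite $\smax$, a single pattern of six
tasks is responsible for the failure of radicals (Theorem~\ref{th.dich}).

Section~\ref{sec.related} reviews earlier work.
Section~\ref{sec.framework} sets up the problem and works out an example
with nine unit tasks. The universality results are proved in
Section~\ref{sec.univ}, and the results on closed forms in
Section~\ref{sec.closed}. Section~\ref{sec.conclusion} lists what remains
open.

\section{Related work}
\label{sec.related}

We first discuss exact solutions for task graphs, and then algebraic lower
bounds for other problems.

\subsection{Speed scaling for task graphs}

Without speed bounds, a series-parallel graph behaves like a single task.
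Costs add up in a series composition, and their cubes add up in a parallel
composition. This rule is used in~\cite{ABDR}, and for malleable tasks by
Prasanna and Musicus~\cite{PM} and by Guermouche et al.~\cite{GMSV}. For
trees, Aupy et al.\ handle a finite $\smax$ by observing that the root is
the fastest task. We reuse their argument in Theorem~\ref{th.dich}. Simon
et al.~\cite{SFMT} apply the series-parallel formula at run time, and fall
back on a convex solver when it violates a speed bound.

We certify optimality by a flow along critical paths. This is the
classical duality of project scheduling~\cite{Fulkerson}. It is also
behind the constant-power property found by Pruhs et al.~\cite{PSU}
and in~\cite{ABDR}.

\subsection{Algebraic lower bounds}

Bajaj~\cite{Bajaj} used Galois theory to show that some geometric
optimization problems cannot be solved by radicals. The closest result to
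ours in speed scaling is due to Bunde~\cite{Bunde}, who gives one such
instance for total flow time on a single processor with an energy budget.
The example of Section~\ref{sec.ex} follows their method. Bannister et
al.~\cite{BDEG} also rule out roots of polynomials of bounded degree for
several graph drawing problems, and Corollary~\ref{cor.roots} uses their
type of argument.

These results exhibit particular numbers that are hard to express. A
universality theorem shows that all algebraic numbers occur. Such theorems
are known for equilibria of three-player games~\cite{Bubelis} and for
point configurations~\cite{Mnev}, where one can build gadgets for
arithmetic. We are not aware of one for speed scaling. Our proofs do not
simulate arithmetic. We fix the desired schedule first, so that the
optimality conditions become linear in the cubes of the costs, and we show
that they have a nonnegative \emph{rational} solution. In
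Section~\ref{sec.gen}, the dual argument is modeled on the duality between
stresses and motions of tensegrity frameworks~\cite{RW}.

\section{Framework}
\label{sec.framework}

We state the problem in Section~\ref{sec.pb}, recall some algebra in
Section~\ref{sec.nf}, and give an example in Section~\ref{sec.ex}.

\subsection{Optimization problem}
\label{sec.pb}

The \emph{execution graph} $G$ is a DAG on tasks $T_1,\dots,T_n$. It
contains the precedence edges, and an edge between any two consecutive
tasks of a processor. Every DAG is an execution graph, since each task may
have its own processor. Task $T_i$ has a cost $w_i>0$. At speed $s_i$, it
has duration $d_i=w_i/s_i$ and consumes energy $s_i^3d_i$. For a deadline
$D$, the problem is:
\begin{equation}
\label{eq.opt}
\begin{array}{lrl}
\text{Minimize} & & \sum_{i=1}^n w_i^3/d_i^2\\
\text{subject to} & \text{(i)} & \sum_{T_i\in\pi}d_i\le D
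  \text{ for each path $\pi$ of $G$}\\
& \text{(ii)} & d_i>0 \text{ and } d_i\ge w_i/\smax
  \text{ for each task } T_i.
\end{array}
\end{equation}
An instance is \emph{rational} if the costs, $D$, and $\smax$ (when
finite) are rational. A feasible instance has a unique optimal solution,
by strict convexity, and we write $\minE(G,D)$ for its energy. For a
rational instance, this solution is defined by a first-order formula with
rational coefficients. The optimal speeds and $\minE(G,D)$ are therefore
algebraic.

Multiplying the costs and $D$ by $\lambda$ leaves the speeds unchanged and
multiplies the energy by $\lambda$. We call this \emph{scaling by}
$\lambda$. Multiplying the costs and $\smax$ by $\lambda$ multiplies the
speeds by $\lambda$, so a finite $\smax$ may be normalized to~$1$.

As in~\cite{ABDR}, SPGs are obtained from single edges by series
composition (identify the sink of one graph with the source of the other)
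and parallel composition (identify the two sources, and the two sinks).
Two tasks are \emph{comparable} if some path contains both.
Constraint~(i) says that pairwise comparable tasks have total duration at
most $D$. Hence the problem depends only on which pairs are comparable.

\subsection{Number fields}
\label{sec.nf}

Let $F\subset\R$ be a number field of degree $m$. Its \emph{places} are
its real embeddings, including the identity, together with one embedding
from each pair of conjugate non-real embeddings. Let $V$ be the real
vector space with a coordinate in $\R$ for each real place and a
coordinate in $\C$ for each complex place. Products and inverses in $V$
are taken coordinatewise. We identify $x\in F$ with
$(\sigma(x))_\sigma\in V$. A basis of $F$ over $\Q$ is a basis of $V$ over
$\R$, and in particular $F$ is dense in $V$.

A number is \emph{expressible by radicals} if it can be obtained from $\Q$
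by field operations and extractions of $k$-th roots. This holds if and
only if its minimal polynomial has a solvable Galois group. We also use
the fact that every positive rational is a sum of three cubes of positive
rationals~\cite[Theorem~234]{HW}.

\subsection{Example}
\label{sec.ex}

Consider the SPG of Figure~\ref{fig.ex}. Its nine tasks have cost $1$, and
we set $\smax=1$ and $D=25/4$. The graph fits on three processors without
any new constraint: one runs $T_4$, one runs $T_3$ and $T_6$, and one runs
the remaining tasks.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.8,
  every node/.style={draw,fill=gray!20,minimum size=8mm}]
\node (s) at (0,0) {$T_{src}$};
\node (a) at (1,0.6) {$T_1$};
\node (b) at (2,1.2) {$T_2$};
\node (c) at (2,0.1) {$T_3$};
\node (d) at (1.5,-1) {$T_4$};
\node (m) at (3,0) {$M$};
\node (e) at (4,0.6) {$T_5$};
\node (f) at (4,-0.6) {$T_6$};
\node (z) at (5,0) {$T_{snk}$};
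\foreach \u/\v in {s/a,s/d,a/b,a/c,b/m,c/m,d/m,m/e,m/f,e/z,f/z}
  \draw[->,thick] (\u) -- (\v);
\end{tikzpicture}
\caption{An SPG whose optimal speeds are not all expressible by radicals.}
\label{fig.ex}
\end{figure}

Comparing both sides at $9/8$ and at $6/5$ shows that the equation
\[
\frac{2}{y^3}+\frac1{(y+1)^3}=\frac{2}{(9/4-y)^3}
\]
has a root $y\in(9/8,6/5)$. Give duration $y$ to $T_2$ and $T_3$, duration
$y+1$ to $T_4$, duration $9/4-y$ to $T_5$ and $T_6$, and duration $1$ to
the other four tasks. All source-to-sink paths then last exactly $D$. By
the equation, there is a flow that carries $s_i^3$ through $T_i$ for
$2\le i\le6$. It carries at least $2/y^3>1$ through each other task, so
the schedule is optimal by Lemma~\ref{lem.cert} below. The same flow gives
the same optimal durations for the six tasks $T_1,\dots,T_6$ alone, with
the induced order and $D=13/4$.

The speed $s^*=1/y\simeq0.878$ of $T_2$ is a root of
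\begin{align*}
P(s)&=(9s-4)^3\bigl(2(s+1)^3+1\bigr)-128(s+1)^3\\
&=1458s^6+2430s^5-594s^4-1309s^3-1092s^2+528s-320.
\end{align*}
Cubes are $0$ or $\pm1$ modulo $7$, and the first expression shows that
$P$ has no root modulo $7$. Since $7\nmid1458$, it has no rational root.
Modulo $5$, we have $P\equiv3s\,(s^5+2s^3+2s^2+s+1)$, and trial division
shows that this quintic has no factor of degree $1$ or $2$. Hence $P$ is
irreducible over $\Q$, and its Galois group contains a $5$-cycle. This
group is thus $2$-transitive on six points. A solvable $2$-transitive
group has prime power degree, so $s^*$ is not expressible by radicals.

\section{Universality results}
\label{sec.univ}

After some preliminaries (Section~\ref{sec.prel}), we reduce the case
$\smax=1$ to one equation in one unknown (Section~\ref{sec.bal}). We turn
this equation into an SPG and into a three-processor graph in
Section~\ref{sec.spec}. Unbounded speeds need a different construction,
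given in Section~\ref{sec.gen}.

\subsection{Preliminary lemmas}
\label{sec.prel}

A path is \emph{tight} if its total duration is $D$. Given positive
weights on some tight paths, the \emph{load} $\rho_i$ of $T_i$ is the
total weight of the paths that contain it.

\begin{lemma}[optimality certificate]
\label{lem.cert}
A feasible solution is optimal if and only if there are weights on tight
paths such that $s_i=\min(\smax,\rho_i^{1/3})$ for every task $T_i$.
\end{lemma}

\begin{proof}
Problem~(\ref{eq.opt}) is convex with linear constraints, so the Lagrange
conditions are necessary and sufficient. Take the multiplier of a path to
be twice its weight. The conditions say that only tight paths have
positive weight, and that $d_i$ minimizes $w_i^3/d^2+2\rho_id$ under
constraint~(ii). This minimum is reached at speed
$\min(\smax,\rho_i^{1/3})$.
\end{proof}

We usually describe a certificate as a flow. It enters through tasks that
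start with the schedule, leaves through tasks that end at the deadline,
and uses an edge only if the second task starts when the first one ends.
Such a flow decomposes into tight paths.

The \emph{cone} generated by some vectors is the set of their nonnegative
real combinations. The next facts are standard.

\begin{lemma}[cones]
\label{lem.cone}
Let $\Gamma$ be the cone generated by $g_1,\dots,g_r\in V^k$.
\begin{itemize}
\item[(a)] A vector $y$ is interior to $\Gamma$ if and only if every
nonzero linear form that is nonnegative on the $g_i$ is positive at $y$.
This property survives small perturbations of $y$ and of the $g_i$.
\item[(b)] If the $g_i$ lie in $F^k$, then every $y\in\Gamma\cap F^k$ is a
combination of at most $km$ of them with positive rational coefficients.
These coefficients are at most $\kappa\|y\|$, where $\kappa$ depends only
on the $g_i$.
\end{itemize}
\end{lemma}

\begin{proof}
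Part (a) follows from the separation theorem, and from the compactness of
the set of forms of norm $1$. For (b), Carath\'eodory's theorem writes $y$
as a positive combination of linearly independent generators. The
coefficients are the unique solution of a linear system that is rational
in a basis of $F^k$. They depend linearly on $y$, and there are finitely
many sets of generators.
\end{proof}

The following lemma is what makes nonnegative costs possible.

\begin{lemma}[positive spanning]
\label{lem.span}
\leavevmode
\begin{itemize}
\item[(a)] Let $t$ be real algebraic and $F=\Q(t)$. There is a finite set
$A\subset\Q\setminus\{t\}$ such that the vectors $(t-a)^{-3}$, $a\in A$,
generate all of $V$ as a cone.
\item[(b)] There is a finite set $B_0\subset\Q$ such that the vectors
$\bigl((\mathrm{i}-b)^{-3},(\mathrm{i}-b)^{-2}\bigr)$, $b\in B_0$,
generate all of $\C^2$ as a cone.
\end{itemize}
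\end{lemma}

\begin{proof}
Let $z_1,\dots,z_q$ be complex numbers, no two of which are equal or
conjugate. For real $a$, let
\[
g(a)=\re\sum_{j=1}^q
\left(\frac{\alpha_j}{(z_j-a)^3}+\frac{\beta_j}{(z_j-a)^2}\right),
\]
where $\alpha_j\in\R$ and $\beta_j=0$ whenever $z_j$ is real. Suppose that
$g\ge0$ at all rationals other than the $z_j$, and hence at all such
reals. We claim that all coefficients vanish.

If $z_j$ is real and $\alpha_j\ne0$, then $g$ changes sign at $z_j$. So
only non-real $z_j$ contribute. Each of their terms is integrable on $\R$
and has a primitive that vanishes at $\pm\infty$. Thus $\int_\R g=0$, and
$g$ is identically zero. Now $2g$ is a sum of partial fractions at the
distinct points $z_j$ and $\overline{z_j}$, and uniqueness of partial
fractions proves the claim.

For (a), take the $z_j$ to be the numbers $\sigma(t)$, and $\beta_j=0$.
For (b), take the single point $\mathrm{i}$. In both cases, no nonzero
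linear form is nonnegative on the whole family indexed by the rationals.
This family therefore generates the whole space as a cone. Finitely many
of its members generate a basis and its negative, and these suffice.
\end{proof}

\subsection{Balanced systems}
\label{sec.bal}

Let $\smax=1$. A task with load at least $1$ has the fixed duration $w_i$.
Such tasks will provide rational reference times, from which the other
tasks push on one free instant $t$.

A \emph{spring} is a pair of rationals $(w,a)$, with \emph{cost} $w>0$ and
\emph{anchor} $a\ne t$. It is a \emph{left} spring if $a<t$ and a
\emph{right} spring otherwise. Its speed is $w/|t-a|$ and its energy is
$w^3/(t-a)^2$. A real number $t$ and a finite list of springs form a
\emph{balanced system} if:
\begin{itemize}
\item[(B1)] every spring has speed at most $1$;
\item[(B2)] $\sum w^3/(t-a)^3=0$, that is, the cubes of the speeds have
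the same sum on the left and on the right;
\item[(B3)] on each side of $t$, the nearest anchor carries two
\emph{main} springs, each of speed at least $4/5$.
\end{itemize}
The purpose of (B3) is the inequality $2\,(4/5)^3>1$.

\begin{lemma}[prescribed speed]
\label{lem.speed}
Let $\theta>0$ be algebraic of degree $m$.
\begin{itemize}
\item[(a)] If $\theta\le1$, some balanced system has a spring of speed
$\theta$.
\item[(b)] Some balanced system with at most $3m+5$ springs has a spring
whose speed is a rational multiple of $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=1/\theta$ and $F=\Q(t)$, and take $A$ from Lemma~\ref{lem.span}(a).

(a) Start with the spring $(1,0)$, whose speed is $\theta$. Choose
rationals $a_-<t<a_+$ that are closer to $t$ than every point of
$A\cup\{0\}$. At each of them, put two springs with speeds in $[4/5,1]$.
Let $f\in F$ be the sum of $w^3/(t-a)^3$ over these five springs. By
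Lemmas~\ref{lem.span}(a) and~\ref{lem.cone}(b),
\[
-f=\sum_{a\in A}\frac{W_a}{(t-a)^3}
\]
with rational $W_a\ge0$, at most $m$ of which are nonzero. If $W_a=u/v$
with positive integers $u$ and $v$, add $uv^2N^3$ springs of cost $1/(vN)$
at anchor $a$. This gives (B2), and (B1) holds for a large integer $N$.

(b) Let $\eta>0$ be a small rational. Start instead with the spring
$(\eta,0)$, take $a_\pm$ within $\eta$ of $t$, and take the four main
speeds within $\eta$ of $9/10$. Then $f\to0$ in $V$ as $\eta\to0$. Indeed,
at the identity place, the main springs cancel up to $O(\eta)$. At any
other place, the five costs are $O(\eta)$ and the denominators stay away
from zero, because $\sigma(t)\notin\{0,t\}$. By Lemma~\ref{lem.cone}(b),
all $W_a$ tend to $0$. Write each nonzero $W_a$ as a sum of three positive
rational cubes, and add three springs accordingly. For small $\eta$, (B1)
holds.
\end{proof}

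The energy is harder to prescribe, since it is a positive combination of
squares and hence positive at every real place. We enlarge the field to
remove the unwanted real places, and we choose $t$ with its complex
conjugates close to the real axis.

\begin{lemma}[prescribed energy]
\label{lem.energy}
For every real algebraic $y$, there is a constant $B$ with the following
property. For every integer $\lambda\ge1$, some balanced system has total
energy in $\lambda y+\Q$, has at most $B$ springs, and has $t$ and all
anchors in $[-B,B]$.
\end{lemma}

\begin{proof}
Choose rationals $u<y<v$ such that $[u,v]$ contains no other conjugate of
$y$, and let $F=\Q\bigl(y,\sqrt{(y-u)(v-y)}\bigr)$. Every real place of
$F$ maps $y$ into $[u,v]$, and hence to itself. Number the places
$0,\dots,k$, where place $0$ is the identity. Pick $e\in\lambda y+\Q$ with
$3\le e\le7/2$. All real coordinates of $e\in V$ are equal to $e$.

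We put two main springs of cost $9/10$ at each of the anchors $-1$ and
$1$, and we write $c=2(9/10)^3=1.458$. For $x\in V$, let
\[
\gamma(x,a)=\bigl((x-a)^{-3},(x-a)^{-2}\bigr),\qquad
Y(x)=(0,e)-c\,\gamma(x,1)-c\,\gamma(x,-1).
\]
Both are vectors of $V^2$. We look for $t\in F$ such that $Y(t)$ is a
nonnegative combination of vectors $\gamma(t,a)$.

Let $\eta>0$ be a small rational. Let $x_\eta\in V$ have coordinate $3j$
at each real place $j$, and $3j+\mathrm{i}\eta$ at each complex place $j$.
The set $A_\eta$ consists of $\pm1$, of $3j\pm\eta$ for each real place
$j\ge1$, and of $3j+\eta b$ for each complex place $j$ and each
$b\in B_0$. We take $\eta$ small enough for these anchors to be within $1$
of the corresponding $3j$.

We claim that, for small $\eta$, the vector $Y(x_\eta)$ is interior to the
cone generated by the $\gamma(x_\eta,a)$, $a\in A_\eta$. Apply the linear
automorphism of $V^2$ that multiplies the first component by $\eta$ at
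every place $j\ge1$. Also multiply each generator with $a\ne\pm1$ by
$\eta^2$. Neither operation affects the claim. As $\eta\to0$, the
generators now have the following limits:
\begin{itemize}
\item for a real place $j\ge1$, the vectors $(\pm1,1)$ at place $j$, and
zero elsewhere;
\item for a complex place $j$, the vectors of Lemma~\ref{lem.span}(b) at
place $j$, and zero elsewhere;
\item for $a=\pm1$, a vector $\gamma_\pm$ equal to $(\mp1,1)$ at place $0$
and to $\bigl(0,(3j\mp1)^{-2}\bigr)$ at each place $j\ge1$.
\end{itemize}
These limits span $V^2$. The target tends to
\[
(e/2-c)(\gamma_++\gamma_-)+Y',\qquad\text{where }
Y'=(0,e)-(e/2)(\gamma_++\gamma_-)
\]
and $e/2$ is used as a real scalar. Here $e/2-c>0$. The vector $Y'$
vanishes at place $0$. At a real place $j\ge1$, it has the form $(0,e')$
with $e'\ge e-\frac e2(\frac14+\frac1{16})>0$. At a complex place, every
vector is a combination of the generators of that place with strictly
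positive coefficients. So the limit target is a strictly positive
combination of all the limit generators, and it is interior to their cone.
Lemma~\ref{lem.cone}(a) proves the claim.

Fix such an $\eta$. By density, there is $t\in F$ with $|t|\le1/10$ that
is so close to $x_\eta$ that the claim also holds for $t$.
Lemma~\ref{lem.cone}(b) gives $Y(t)=\sum_{a\in A_\eta}W_a\gamma(t,a)$ with
rational $W_a\ge0$. Split each nonzero $W_a$ into three cubes, and add the
corresponding springs. The first component of this identity is (B2), and
the second says that the total energy is $e$.

The main speeds lie in $[9/11,1]$, which gives (B3). The main springs have
total energy at least $2c$, so any other spring has energy at most
$7/2-2c<0.6$. Its anchor is at distance at least $0.9$ from $t$, so the
cube of its speed is below $1$. This gives (B1). Finally, there are at
most $4+3|A_\eta|$ springs, with anchors in $[-1,3k+1]$, and these bounds
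do not depend on $\lambda$.
\end{proof}

\subsection{Special execution graphs}
\label{sec.spec}

A feasible rational instance with $\smax=1$ is \emph{rigid} if some path
has total cost $D$. It \emph{realizes} a balanced system if each spring is
a task with the same cost and the same optimal speed, and all other tasks
have optimal speed $1$.

\subsubsection{Series-parallel graphs}

\begin{proposition}[series-parallel realization]
\label{prop.spg}
A balanced system with $r$ springs is realized by a rigid SPG with at most
$3r$ tasks. Its total cost is bounded by a function of $r$ and
$\max|t-a|$.
\end{proposition}

\begin{proof}
Let $a_1<\dots<a_p$ be the left anchors and $b_1<\dots<b_q$ the right
anchors. We describe a schedule on the interval $[a_1-1,b_q+2]$, whose
length is the deadline. The following tasks run at speed $1$, so their
costs are their durations, which are rational:
\begin{itemize}
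\item a chain $L_1\to\dots\to L_p$ that fills $[a_1-1,a_p]$, where $L_i$
ends at $a_i$;
\item a task $M$ that runs in $[t,t+1]$;
\item a chain $R_1\to\dots\to R_q$ that fills $[b_1+1,b_q+2]$, where $R_j$
starts at $b_j+1$;
\item a task $U$ that runs in $[a_1,b_q+1]$, with edges $L_1\to U\to R_q$.
\end{itemize}
A spring with anchor $a_i$ runs in $[a_i,t]$, with predecessor $L_i$ and
successor $M$. A spring with anchor $b_j$ runs in $[t+1,b_j+1]$, with
predecessor $M$ and successor $R_j$.

The subgraph between $L_i$ and $M$ is a parallel composition. It has one
branch per spring at $a_i$ and, if $i<p$, one branch made of the edge
$L_i\to L_{i+1}$ followed by the subgraph between $L_{i+1}$ and $M$. By
induction it is an SPG. The right side is symmetric, so the whole graph is
an SPG. The path $L_1,U,R_q$ makes it rigid.

Send one unit of flow along this path, and send through each spring the
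cube of its speed. Flow is conserved at $M$ by (B2). Each $L_i$, each
$R_j$, and $M$ carries the flow of two main springs, and so has load at
least $1$. Lemma~\ref{lem.cert} shows that the schedule is optimal. There
are $r+p+q+2\le3r$ tasks, each of cost at most $2\max|t-a|+1$.
\end{proof}

\subsubsection{Three processors}

In the previous construction, all left springs run at the same time. To
run them one after the other, we copy the instant $t$ along a chain of
tasks at full speed.

\begin{proposition}[three-processor realization]
\label{prop.three}
A balanced system with $r$ springs is realized by a rigid instance on
three processors with at most $3r$ tasks. Its total cost is bounded by a
function of $r$ and $\max|t-a|$.
\end{proposition}

\begin{proof}
Let $q=r-3$, and split the springs into groups $0,\dots,q$. Group $0$
consists of the two main left springs, with anchor $a_-$. Group $q$
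consists of the two main right springs, with anchor $a_+$. Every other
group is a single spring, and left springs come before right springs. Let
$H$ be the least integer larger than $2\max|t-a|$.

The schedule occupies $[a_-,a_++qH]$. A spring of group $g$ with anchor
$a$ runs between the times $a+gH$ and $t+gH$. By the choice of $H$, the
groups occupy disjoint intervals, in increasing order. Two chains run at
speed $1$:
\begin{itemize}
\item the \emph{clock} fills the whole schedule, and is cut into $q$ tasks
at the rational times $a+gH$ of groups $1,\dots,q-1$;
\item the \emph{slider} fills $[t,t+qH]$ with $q$ tasks of cost $H$.
\end{itemize}
A left spring precedes the slider task that starts when the spring ends.
Unless it is in group $0$, it also follows the clock task that ends when
the spring starts. Symmetrically, a right spring follows a slider task
and, unless it is in group $q$, precedes a clock task.

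The first processor runs the clock, which makes the instance rigid. The
second runs one main left spring, the slider, and one main right spring.
The third runs all remaining springs in group order. The schedule respects
this mapping.

Let $\Phi$ be the sum of the cubes of the left speeds. Send through each
spring the cube of its speed, and let $\Phi+1$ further units enter the
first clock task. The springs of groups $1,\dots,q-1$ move flow from the
clock to the slider (left springs) or back (right springs). The clock thus
always carries at least $1$. The flow on the slider starts at the flow of
group $0$, increases, and then decreases. By (B2), it ends at exactly the
flow of group $q$. By (B3), it is always at least $1$, and
Lemma~\ref{lem.cert} applies. There are $r+2q\le3r$ tasks, each of cost at
most $2H$.
\end{proof}

\subsubsection{Prescribing speeds and energy}

\begin{theorem}[bounded speeds]
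\label{th.capped}
Let $\smax=1$, and let $\theta_1,\dots,\theta_k\in(0,1]$ and $E>0$ be
algebraic. There is a rational instance $(G,D)$, with $G$ an SPG, in which
each $\theta_j$ is the optimal speed of a task and $\minE(G,D)=E$. There
is also such an instance in which $G$ is a DAG mapped onto three
processors.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop.spg} throughout for the first statement, and
Proposition~\ref{prop.three} for the second.

Rigid instances can be concatenated: place each one entirely before the
next, and add up the deadlines. Each part needs at least its own deadline,
so it gets exactly that. Hence the optimal speeds are preserved and the
energies add up. For SPGs, it suffices to join each sink to the next
source by an edge, which gives an SPG. Three-processor instances remain on
three processors.

Realize a system from Lemma~\ref{lem.speed}(a) for each $\theta_j$. Scale
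these instances by a small rational, so that their total energy $E_0$ is
less than $E$. Apply Lemma~\ref{lem.energy} to $y=E-E_0>0$, and realize
the system obtained for $\lambda$. Tasks at speed $1$ have rational
energy, so this instance has energy in $\lambda y+\Q$. This energy is at
most the total cost, which is bounded independently of $\lambda$. Scaling
by $1/\lambda$, with $\lambda$ large, gives a rigid instance of energy
$E_1\in y+\Q$ with $E_1<y$. Finally, a rigid chain of two tasks with total
cost $y-E_1\in\Q$ has energy $y-E_1$. The concatenation of all these
instances has energy $E$.
\end{proof}

If only the speeds are prescribed, unit tasks and an integer deadline are
enough. Scale to integer data, and replace each task of cost $w$ by a
chain of $w$ unit tasks. Both classes of graphs and the certificate are
preserved.

\begin{theorem}[linear number of tasks]
\label{th.size}
Every positive algebraic number of degree $m$ is an optimal speed of a
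rational SPG instance with at most $9m+15$ tasks, for a suitable finite
$\smax$. The same holds for DAGs on three processors.
\end{theorem}

\begin{proof}
Realize the system of Lemma~\ref{lem.speed}(b), in which some speed is
$\eta\theta$ with $\eta$ rational. Then multiply the costs and $\smax$ by
$1/\eta$.
\end{proof}

\begin{corollary}
\label{cor.roots}
For every $m\ge5$, some rational SPG instance with finite $\smax$ and at
most $9m+15$ tasks has an optimal speed that cannot be obtained from $\Q$
by field operations, radicals, and roots of polynomials of degree less
than $m$. The same holds for DAGs on three processors.
\end{corollary}

\begin{proof}
The polynomial $x^m-x-1$ has Galois group $S_m$~\cite{Osada}. Apply
Theorem~\ref{th.size} to its positive root. A number obtained by the
listed operations lies in a Galois extension of $\Q$ whose composition
factors are cyclic or of order at most $(m-1)!$. The simple group $A_m$ is
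neither.
\end{proof}

\subsection{General DAGs}
\label{sec.gen}

When $\smax=+\infty$, no task has a fixed duration, and the only reference
times are $0$ and $D$. Every auxiliary instant must then be balanced in
its turn. We balance them all at once. The idea is that if $u,v\in F$ are
close at exactly one place, then $(v-u)^{-3}$ is concentrated at that
place.

\begin{theorem}[unbounded speeds]
\label{th.dag}
Let $\smax=+\infty$, and let $\theta_1,\dots,\theta_k$ and $E$ be positive
algebraic numbers. There is a rational instance $(G,D)$ in which each
$\theta_j$ is the optimal speed of a task and $\minE(G,D)=E$.
\end{theorem}

\begin{proof}
Let $F=\Q(\sqrt{\theta_1},\dots,\sqrt{\theta_k},\sqrt E)$, of degree $m$.
Then $E$ and the $\theta_j$ are positive at every real place. Choose a
rational $w>0$ such that all coordinates of each $t_j=w/\theta_j$ have
modulus at most $1/10$.

Let $\delta$ be the inverse of a large integer. For a real place $\sigma$,
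let $Z_\sigma=\{\delta,2\delta,\dots,1-\delta\}$. For a complex place, let
$Z_\sigma$ be a finite subset of the closed unit disc that is within
$\delta^3$ of every point of the disc. For each place $\sigma$, each
$z\in Z_\sigma$ and each \emph{level} $p\in\{0.3,0.5,0.7\}$, consider the
vector with coordinate $z$ at $\sigma$ and $p$ at all other places. Choose
an element of $F$ within $\delta^3$ of this vector in every coordinate,
and call it a node \emph{of type} $\sigma$. By density, these nodes can be
taken distinct from each other and from $0,1,t_1,\dots,t_k$. Let $S$
consist of these nodes and of $0,1,t_1,\dots,t_k$. Apart from $0$ and $1$,
all nodes have their real coordinates in $(0,1)$.

For distinct $u,v\in S$, let $g_{uv}\in V^{S\setminus\{0\}}$ have entry
$(v-u)^{-3}$ at $v$, entry $(u-v)^{-3}$ at $u$, and zero elsewhere; an
entry at node $0$ is dropped. Let $Y$ have entry $E$ at node $1$ and zero
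elsewhere. The main step is the following lemma.

\begin{lemma}
\label{lem.net}
For small $\delta$, the vector $Y$ is interior to the cone generated by
the $g_{uv}$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem.cone}(a), with the inner product
$\langle x,y\rangle=\sum_\sigma\re(x_\sigma\overline{y_\sigma})$ on $V$. A
linear form that is nonnegative on the generators is given by a map
$\varphi:S\to V$ with $\varphi(0)=0$ and
\begin{equation}
\label{eq.motion}
\bigl\langle\varphi(v)-\varphi(u),\,(v-u)^{-3}\bigr\rangle\ge0
\qquad(u\ne v).
\end{equation}
Normalize it so that $\max_{v,\sigma}|\varphi_\sigma(v)|=1$. We must show
that $\langle\varphi(1),E\rangle>0$. Below, implied constants depend only
on $m$.

Fix a place $\sigma$. A step from $u$ to $v$ is \emph{good} if these nodes
differ by at least $1/20$ at every place other than $\sigma$. Let
$h=\sigma(v)-\sigma(u)$. For a good step, multiplying~(\ref{eq.motion}) by
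$|h|^3$ gives
\begin{equation}
\label{eq.step}
\re\Bigl(\bigl(\varphi_\sigma(v)-\varphi_\sigma(u)\bigr)\,(h/|h|)^3\Bigr)
\ge-2m\cdot20^3\,|h|^3.
\end{equation}
Steps between nodes of type $\sigma$ with different levels are good. So
are steps between a node of type $\sigma$ and $0$ or $1$. Moreover, for
every $v\in S$, some level is at distance at least $1/10-\delta^3$ from
all coordinates of $v$. This is clear for $0$, $1$ and the $t_j$. For a
node built from $z$ and $p$, one of the two levels other than $p$ is at
distance at least $1/10$ from $z$. Starting with this level and then
alternating levels, we can follow any nonempty sequence of points of
$Z_\sigma$ by good steps, from any node $v$, and end at $0$ or at $1$.

\emph{Real places.} Let $v\notin\{0,1\}$. Walk from $v$ down to $0$
through all points of $Z_\sigma$ below $\sigma(v)-\delta/2$. If there is
no such point, then for small $\delta$ the node $v$ has type $\sigma$, and
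the direct step is good. Walk from $v$ up to $1$ in the same way. Each
walk is monotone at $\sigma$ and has $O(1/\delta)$ steps of length at most
$2\delta$. Summing~(\ref{eq.step}) along both walks gives
\begin{equation}
\label{eq.real}
-\varepsilon\le\varphi_\sigma(v)\le\varphi_\sigma(1)+\varepsilon,
\qquad\text{with }\varepsilon=O(\delta).
\end{equation}

\emph{Complex places.} Let $v\ne0$ and $|\zeta|=1$. We join $\sigma(v)$ to
$0$ in the plane, moving only in the directions of the three cube roots of
$\zeta$. While the current point $z$ satisfies $|z|\ge2\delta$, move by
$\delta$ in a direction within $60^\circ$ of $-z$. The new squared modulus
is at most $|z|^2-\delta|z|+\delta^2$, so the modulus drops by at least
$\delta/4$. Once $|z|<2\delta$, write $-z$ as a combination of the three
directions with coefficients in $[0,3\delta]$. The directions sum to zero,
so we may add $\delta$ to each coefficient, and reach $0$ in three more
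moves.

This path has $O(1/\delta)$ moves, of lengths in $[\delta,4\delta]$, and
its intermediate points lie in the unit disc. Follow it by good steps,
with an error at $\sigma$ of at most $2\delta^3$ at each intermediate
point. Every step then has $|h|=O(\delta)$ and
$(h/|h|)^3=\zeta+O(\delta^2)$. Summing~(\ref{eq.step}) gives
$\re(\zeta\varphi_\sigma(v))\le O(\delta)$. Since $\zeta$ is arbitrary,
$|\varphi_\sigma(v)|\le\varepsilon$, again with $\varepsilon=O(\delta)$.

By~(\ref{eq.real}), all real coordinates of $\varphi$ are at least
$-2\varepsilon$. For $\varepsilon<1/2$, the normalization therefore forces
$\varphi_\sigma(v)=1$ for some node $v$ and some real place $\sigma$. At
this place, $\varphi_\sigma(1)\ge1-\varepsilon$. Hence
\[
\langle\varphi(1),E\rangle\ge
(1-\varepsilon)\min_{\sigma\text{ real}}\sigma(E)
-2\varepsilon\sum_\sigma|\sigma(E)|,
\]
which is positive for small $\delta$.
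\end{proof}

We now finish the proof of the theorem. By Lemma~\ref{lem.net}, the vector
$\lambda Y-w^3\sum_jg_{0t_j}$ lies in the cone for a large integer
$\lambda$. Lemma~\ref{lem.cone}(b) gives rationals $W_{uv}\ge0$ such that
\begin{equation}
\label{eq.flow}
\sum_{u<v}W_{uv}\,g_{uv}+w^3\sum_{j=1}^kg_{0t_j}=\lambda Y.
\end{equation}
View the nodes as instants of $[0,1]$, and let $D=1$. For each nonzero
$W_{uv}$, create three tasks that run in $[u,v]$, with rational costs
whose cubes sum to $W_{uv}$. For each $j$, create a task of cost $w$ that
runs in $[0,t_j]$; its speed is $\theta_j$. At every node, add an edge
from each task that ends there to each task that starts there.

Send through each task the cube of its speed. Equation~(\ref{eq.flow})
says that this flow is conserved at all nodes other than $0$ and $1$, and
that its value is $\lambda E$. The schedule is optimal by
Lemma~\ref{lem.cert}. Its energy is $\sum_i\rho_id_i$, which equals
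$\lambda E$ because every path of the flow lasts $1$. It remains to scale
by $1/\lambda$.
\end{proof}

\section{Closed forms}
\label{sec.closed}

We turn to the cases in which radicals suffice. Both rely on the same
computation.

\begin{lemma}[stages]
\label{lem.stage}
Consider an optimal schedule of a rational instance, with a certificate.
Suppose that $[0,D]$ is cut into intervals, called stages, and that the
tasks are partitioned into chains, each of which fills one stage. Suppose
also that every path of the certificate consists of one whole chain from
each stage. Then the speeds and the energy lie in a field generated by
real cube roots of rationals.
\end{lemma}

\begin{proof}
Let $\Phi$ be the total weight of the certificate. Consider a stage of
length $d$, whose chains have total costs $A_1\ge\dots\ge A_r$, and let
$L=(\sum_jA_j^3)^{1/3}$. The tasks of a chain have the same load, and
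hence the same speed $A_j/d$. The loads of the $r$ chains add up to
$\Phi$. So either $d=A_1/\smax$, which is rational, or no chain runs at
$\smax$ and $d=L\,\Phi^{-1/3}$. If there are stages of the second kind,
they share the remaining time, which is rational, in proportion to their
values $L$.
\end{proof}

\subsection{Two processors}

\begin{theorem}[two processors]
\label{th.two}
For every feasible rational instance on two processors, with $\smax$
finite or not, the optimal speeds and $\minE(G,D)$ lie in a field
generated by real cube roots of rationals.
\end{theorem}

\begin{proof}
Take an optimal schedule and a certificate. Every task has positive load,
so it lies on a path of the certificate, and such a path fills $[0,D]$.
Cut $[0,D]$ at every instant that is interior to no task.

Suppose that a tight path goes from $T$ to $T'$ at an instant interior to
a stage. A third task occupies one processor across that instant, so $T$
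and $T'$ both run on the other one. Thus, within a stage, a tight path
stays on one processor. Since it fills the stage, it contains all tasks of
that processor in the stage. Lemma~\ref{lem.stage} applies, with at most
two chains per stage.
\end{proof}

\subsection{Series-parallel graphs}

An \emph{obstruction} is a set of six tasks $T_1,\dots,T_6$ that are
comparable exactly as in Figure~\ref{fig.ex}. The comparable pairs are
$\{T_1,T_2\}$, $\{T_1,T_3\}$, and $\{T_i,T_j\}$ for $i\le4<j$.

\begin{theorem}[dichotomy for SPGs]
\label{th.dich}
Let $G$ be an SPG. The optimal speeds are expressible by radicals for all
feasible rational instances on $G$ with finite $\smax$ if and only if $G$
has no obstruction.
\end{theorem}

\begin{proof}
\emph{Suppose first that $G$ has no obstruction.} The partial order of an
SPG is built from single tasks by two operations: disjoint union, and
placing one order entirely before another. We prove the claim by induction
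on the number of tasks, for all such orders without obstruction. We
identify an order with its transitively closed graph. A single task is
immediate, and the parts of a disjoint union are independent. Otherwise,
the order is a sequence of at least two factors, each of which is a single
task or a disjoint union. Note that every tight path is a maximal chain.

Assume that some factor is a single task $T_i$. It lies on every tight
path, so it has the largest load. If $s_i<\smax$, the certificate is also
valid for $\smax=+\infty$, and the series-parallel
formulas~\cite{ABDR,SFMT} give the speeds by radicals. If $s_i=\smax$,
remove $T_i$, subtract the rational $w_i/\smax$ from the deadline, and use
the induction hypothesis.

Assume now that every factor is a disjoint union. If a connected component
of a factor is not a chain, it contains a task $T_1$ comparable to two
incomparable tasks $T_2$ and $T_3$. Take $T_4$ in another component of
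this factor, and two incomparable tasks $T_5$ and $T_6$ in another factor.
This is an obstruction. Hence every factor is a disjoint union of chains,
and a maximal chain consists of one whole chain from each factor. Every
task lies on a tight path, so all chains of a factor have the same
duration. Lemma~\ref{lem.stage} applies.

\medskip
\emph{Suppose now that $G$ has an obstruction.} Give cost $1$ to its six
tasks and a small cost $\varepsilon>0$ to all others. Let $\smax=1$ and
$D=13/4$, and let $s(\varepsilon)$ be the optimal speed of $T_2$.

We first show that $s(\varepsilon)\to s^*$ as $\varepsilon\to0$. Let $d^*$
be the optimal solution of the six-task instance of Section~\ref{sec.ex}.
Any solution on $G$ restricts to a solution of that instance. Conversely,
give the six tasks the durations $(1-\eta)d_i^*+\eta$, with
$\eta=4n\varepsilon$. A path contains at most three of them, and they use
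at most $D-\eta/4$ time units on it. This leaves room for all other tasks
at speed $1$. The minimum energies therefore converge. By compactness and
the uniqueness of $d^*$, so do the six durations.

The function $s(\varepsilon)$ is semialgebraic over $\Q$. So some
irreducible $R\in\Q[\varepsilon,s]$, of positive degree in $s$, satisfies
$R(\varepsilon,s(\varepsilon))=0$ for all small $\varepsilon>0$. The
polynomial $R(0,s)$ is nonzero by irreducibility, and it vanishes at
$s^*$. Let $\mathcal G$ be the Galois group of $R$ over $\Q(\varepsilon)$.
Extend the specialization $\varepsilon\mapsto0$ to the splitting field.
The residue field contains the roots of $R(0,s)$, and its Galois group
over $\Q$ is a quotient of a subgroup of $\mathcal G$, the decomposition
group. Since $s^*$ is not expressible by radicals, $\mathcal G$ is not
solvable.

By Hilbert's irreducibility theorem~\cite[Chapter~3]{Serre}, there are
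arbitrarily large integers $N$ for which $R(1/N,s)$ is irreducible over
$\Q$ with Galois group $\mathcal G$. For such a large $N$, the speed
$s(1/N)$ is not expressible by radicals.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

A maximum speed changes the nature of the \continuous problem on
series-parallel graphs. Without it, nested cube roots describe every
solution. With it, every admissible algebraic number occurs, both as a
speed and as an energy. Solutions by radicals, as in~\cite{ABDR}, extend
to the SPGs without obstruction and to no other SPG. They also extend to
all graphs on two processors, but not on three. These limits concern exact
solutions only, and numerical approximation is not affected.

Three questions remain open. Are SPGs universal on a fixed number of
processors? For them, we have only shown that radicals fail on three. Is a
fixed number of processors universal when speeds are unbounded? Finally,
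Theorem~\ref{th.size} bounds the number of tasks but not the size of the
costs, and we have not determined whether the instances can be built in
polynomial time.

\end{document}
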